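# Short and Long Lags in Probabilistic Forecasting: Polynomial-Time Drift Regression for Local Diffusions and a Conditional Exponential Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative forecasters are trained at a fixed time lag and then iterated. We show that the choice of lag can decide whether training is tractable. We study diffusions in $\mathbb R^d$ with linear damping and nondegenerate additive noise. The forces are unknown, bounded, Lipschitz and cut off at large amplitude, and they act along a known graph of bounded degree. Below a lag that does not depend on $d$, least-squares regression of the Föllmer drift on independent trajectories learns the joint law of $K$ forecast steps to total KL error $\varepsilon$, with data and time polynomial in $dK/\varepsilon$.

Assuming that exponentially secure local pseudorandom generators exist, this fails at larger constant lags. The class contains reversible, rapidly mixing systems for which every drift of subexponential circuit size has excess loss proportional to $d$. Under the same assumption, it contains periodically driven systems for which no likelihood-based model of subexponential size does appreciably better than a product distribution. A version of this last result holds on grids, at lags of the order of the side length and with force bounds of order $\sqrt{\log d}$.

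## 1 Introduction

A probabilistic forecast is a sample from the law of the future state of a system given its present state. Chen et al. (2024) produce such samples with an SDE whose drift is fitted by least squares to pairs of states separated by a lag $\tau$. They show that the diffusion coefficient minimizing the path-space KL error gives a Föllmer process. Longer horizons are reached by feeding each forecast back into the model.

Their construction is exact at every lag, which leaves two questions open. Can the drift of a high-dimensional nonlinear system be learned at reasonable cost? And is there a reason to iterate short steps, when one could train directly at the horizon of interest and avoid accumulating errors?

We answer both questions for a nonparametric class of locally interacting diffusions, specified in Definition 3.1. The drift is a posterior mean, so evaluating it amounts to inferring what the system did during the lag. Over a short lag, this inference splits into small connected pieces. Over a longer lag, a local system can turn its own noise into a pseudorandom pattern, which is easy to generate and hard to denoise.

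Our **main contributions** are the following.

- Below a dimension-free lag, square-loss regression followed by Euler sampling is a polynomial-time forecaster in total KL divergence. It uses independent trajectories and the interaction graph. It needs neither mixing nor reversibility (Theorem 3.2).
- Under a cryptographic assumption, the drift can require circuits of size $2^{\Omega(d)}$ at every lag above a second constant. This holds even for a small constant error per coordinate, and even for a reversible system at equilibrium (Theorem 3.4).
- Under the same assumption, there are periodically driven systems for which the barrier applies to every model trained through a likelihood or a variational bound. We construct them on bounded-degree graphs at constant lag, and on grids at longer lags with slowly growing force bounds (Theorem 3.6).

The first result applies to the systems in the other two. Under the assumption, they therefore separate iterated from direct forecasting on the same dynamics.

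## 2 Related Work

**Forecasting with generative models.** We use the framework of Chen et al. (2024). Chen and Vanden-Eijnden (2026) prove that its optimized path error does not depend on the interpolation schedule. Tan et al. (2026) apply iterated diffusion models to stochastic lattice dynamics. Our concern is the computational cost of making the drift error small.

**Learning with local structure.** Mei and Wu (2023) and Gottwald et al. (2025) give guarantees for scores under structural hypotheses on the target. Gatmiry et al. (2024) learn scores of Gaussian mixtures by piecewise polynomial regression. Haah et al. (2024) learn local quantum Hamiltonians from short-time evolution.

Short-time cluster expansions for interacting diffusions are due to Dereudre and Rœlly (2005) and Redig et al. (2010). Our proof also uses the induction of Dobrushin (1996) and the Taylor truncation method of Barvinok (2016) and Patel and Regts (2017). We expand in cluster size and numerical precision together. This gives a dictionary of polynomial size for forces that are merely Lipschitz.

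**Computational barriers.** Diaz Chao et al. (2026) and Acuaviva et al. (2026) show that video samplers of bounded depth cannot follow certain long deterministic computations. Our bounds concern size at arbitrary depth, and they already hold at a constant horizon.

Ghio et al. (2024) and Montanari and Vu (2025) study computational obstacles to denoising in spin glasses and sparse matrix models. The distinction between generating a distribution and evaluating it goes back to Kearns et al. (1994). The incompressibility of pseudorandom strings, on which we rely, goes back to Yao (1982); see also Barak et al. (2003). Applebaum et al. (2010) build cryptographic primitives from cellular automata. We show that such hardness survives nondegenerate noise, full observation, conditioning on the initial state, and detailed balance.

## 3 Setup and Main Results

### 3.1 Local Diffusions

Consider the SDE in $\mathbb R^d$

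$$dX_t=\big(-X_t+F(t,X_t)\big)\,dt+\sqrt2\,dW_t. \tag{1}$$

**Definition 3.1.** Let $k\ge1$ and $\Lambda\ge2$. The system is *$(k,\Lambda)$-local* if there are sets $\mathcal N_i\ni i$ with the following properties.

- Each $\mathcal N_i$ has at most $k$ elements, and each coordinate belongs to at most $k$ of these sets.
- The force $F_i$ is measurable in $t$ and depends on $x$ only through $x_{\mathcal N_i}$.
- The force $F_i$ is bounded by $\Lambda$, is $\Lambda$-Lipschitz in $x$ for the maximum norm, and vanishes when $|x_i|\ge\Lambda$.

We assume that the initial law satisfies

$$\mathbb E\exp\sum_{i\in A}|X_{0,i}|\le e^{2\Lambda|A|}\qquad\text{for all }A\subset\{1,\dots,d\}. \tag{2}$$

Stationary and periodic steady states satisfy (2), because they differ from a standard Gaussian vector by at most $\Lambda$ in each coordinate. We write $(x_0,x_1)$ for two states a lag $\tau$ apart, and $\rho_c(x_1|x_0)$ for the forecast density.

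### 3.2 Drifts and Denoisers

The interpolant of Chen et al. (2024) is $I_s=\alpha_sx_0+\beta_sx_1+\sigma_sW_s$, with a Brownian motion independent of the data. The coefficients are $C^1$, with $\alpha_0=\beta_1=1$, $\alpha_1=\beta_0=\sigma_1=0$, $\dot\sigma<0$, and $\dot\beta>0$ on $(0,1]$. The drift $b$ minimizes

$$L_b[\hat b]=\int_0^1\mathbb E\big|\hat b_s(I_s,x_0)-\dot\alpha_sx_0-\dot\beta_sx_1-\dot\sigma_sW_s\big|^2ds.$$

We consider schedules for which $\gamma_s=\beta_s^2/(s\sigma_s^2)$ is strictly increasing. Both schedules used in that paper have this property.

Put $Y_\gamma=\gamma x_1+W_\gamma$ and $m_\gamma(y,x_0)=\mathbb E[x_1\mid Y_\gamma=y,x_0]$. Eliminating $W_s$ from the regression target gives

$$b_s(x,x_0)=\dot\alpha_sx_0+\frac{\dot\sigma_s}{\sigma_s}(x-\alpha_sx_0)+w_s\,m_{\gamma_s}\Big(\frac{\gamma_s}{\beta_s}(x-\alpha_sx_0),x_0\Big), \tag{3}$$

where $w_s=\dot\beta_s-\beta_s\dot\sigma_s/\sigma_s>0$ on $(0,1)$. Through (3), an estimate $\hat b$ defines a denoiser $\hat m$. Write $\mathcal E(\gamma)=\mathbb E|(\hat m_\gamma-m_\gamma)(Y_\gamma,x_0)|^2$.

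Let $\mathcal D_g$ be the path-space KL error of Chen et al. (2024, Section 3.4) for the diffusion coefficient $g$, averaged over $x_0$. Substituting their optimal coefficient gives the second identity below (see also Chen and Vanden-Eijnden, 2026, Theorem 4.1):

$$L_b[\hat b]-L_b[b]=\int_0^1w_s^2\,\mathcal E(\gamma_s)\,ds,\qquad \min_g\mathcal D_g=\frac12\int_0^\infty\mathcal E(\gamma)\,d\gamma. \tag{4}$$

### 3.3 Short Lags

**Theorem 3.2.** For every $k$ there is a constant $C$ with the following property. Consider a $(k,\Lambda)$-local system satisfying (2), with known sets $\mathcal N_i$ and unknown $F$. Let $\tau\le\Lambda^{-C}$, $K\ge1$ and $\varepsilon\in(0,1)$. Using independent trajectories observed at times $0,\tau,\dots,K\tau$, Algorithms 1 and 2 produce an iterated forecast $\hat X$ with

$$\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(X_\tau,\dots,X_{K\tau}\mid X_0)\,\Big\|\,\mathrm{Law}(\hat X_\tau,\dots,\hat X_{K\tau}\mid X_0)\Big)\le\varepsilon.$$

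The expectation is over $X_0$ and the training data. The number of trajectories and the number of arithmetic operations are at most $(\Lambda dK/\varepsilon)^{C\log\Lambda}$.

The proof is in Appendix A. The error is summed over all coordinates and all steps. The lag stays fixed as $d\to\infty$ and $\varepsilon\to0$, so the model must capture the non-Gaussian dependence created within each step.

### 3.4 Long Lags

We say that a drift has *size at most $S$* if, for each $(s,x_0)$, a Boolean circuit with $S$ gates computes $\hat b_s(x,x_0)$ in fixed-point binary from the digits of $x$. The circuit may depend arbitrarily on $s$, on $x_0$ and on the true dynamics. Our lower bounds therefore allow unlimited data and unlimited training time.

**Assumption 3.3.** There are $k_0$ and $\delta>0$ such that, for infinitely many $n$, some map $\mathsf G:\{\pm1\}^n\to\{\pm1\}^{2n}$ has two properties. Each output depends on at most $k_0$ inputs. No circuit with $2^{\delta n}$ gates distinguishes $\mathsf G(\omega)$, for uniform $\omega$, from a uniform string with advantage above $2^{-\delta n}$.

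This is the conjectured existence of an exponentially secure local pseudorandom generator with linear stretch. The usual candidates follow Goldreich (2000). Applebaum (2017) relates such generators to exponentially hard local one-way functions.

**Theorem 3.4.** Under Assumption 3.3, there are positive constants $k,\Lambda,\tau_+,c$ and $\gamma_-<\gamma_+$ such that the following holds for infinitely many $d$. There is an autonomous, reversible, $(k,\Lambda)$-local system whose invariant law satisfies a log-Sobolev inequality with a constant independent of $d$. At equilibrium, for every $\tau\ge\tau_+$, every schedule as in Section 3.2 and every drift of size at most $2^{cd}$,

$$\int_{\gamma_-}^{\gamma_+}\mathcal E(\gamma)\,d\gamma\ge\frac d{12}.$$

Consequently $\mathcal D_g\ge d/24$ for every $g$. Also $L_b[\hat b]-L_b[b]\ge c'd$, where $c'>0$ may depend on the schedule but not on $d$ or $\tau$.

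The proof is in Appendix B.2. Theorem 3.2 applies to the same system. With more frequent snapshots, a constant number of short steps reaches the horizon $\tau_+$ with total error $\varepsilon$ at polynomial cost.

### 3.5 Generalization to Other Likelihood-Based Models

One could try to avoid Theorem 3.4 by rescaling the variables, by using anisotropic noise, or by changing the type of model. The next definition covers these options together.

**Definition 3.5.** A *likelihood bound* is a randomized function $\mathsf L(x_0,x_1)\ge0$ with $\int\mathbb E\,\mathsf L(x_0,x_1)\,dx_1\le1$ for every $x_0$. Its *gap* is

$$\mathbb E\log\frac{\rho_c(x_1|x_0)}{\mathsf L(x_0,x_1)}.$$

It has *size at most $S$* if a circuit with $S$ gates can decide whether $\mathsf L$ reaches a given threshold, whenever $x_0$ and the internal randomness are fixed and each coordinate of $x_1$ is restricted to two values.

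Any finite-precision computation has size polynomial in its cost. For a normalizing flow or a coordinatewise autoregressive model, $\mathsf L$ is the model density. For a variational autoencoder or a discretized diffusion model, it is the joint model density divided by the encoder density, evaluated at latent variables drawn from the encoder. In each case, the gap is the excess of the population objective over the conditional entropy.

**Theorem 3.6.** Suppose Assumption 3.3 holds, and let $\kappa\in(0,1)$. There are $c>0$ and, for infinitely many $d$, time-periodic $(k,\Lambda)$-local systems with the following property. Take $x_0$ from the periodic steady state at the start of a period, and let $\tau$ be any positive multiple of the period. There is a product density $q$, independent of $x_0$, such that

$$\mathcal K:=\mathbb E\,\mathrm{KL}\big(\rho_c(\cdot|x_0)\,\|\,q\big)\ge cd,$$

and every likelihood bound of size at most $2^{cd}$ has gap at least $(1-\kappa)\mathcal K$. The systems can be chosen in either of two ways.

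**(a)** The constants $k$ and $\Lambda$ and the period do not depend on $d$.

**(b)** For any fixed $D\ge1$, the system has nearest-neighbor interactions on a $D$-dimensional grid, with boundedly many coordinates per node. Here $\Lambda=O(\sqrt{\log d})$ and the period is $O(d^{1/D})$.

The proof is in Appendix B.3. Thus a forecast that ignores the initial state and all spatial dependence is nearly optimal among tractable likelihood-based models, although its error is proportional to $d$. Iterating short steps reaches one period with any fixed total error, at cost $d^{O(1)}$ in case (a) and $d^{O(\log\log d)}$ in case (b).

### 3.6 Implementation

We use the classical parametrization of the Föllmer process, which is a Brownian bridge to the normalized increment. Its signal-to-noise ratio increases from $0$ to $\infty$, so it involves the same denoisers as Section 3.2.

Set $\lambda=(e^{2\tau}-1)^{1/2}$. The dictionaries $\mathcal F_{j,R}$ consist of explicit indicator functions, defined in Appendix A.3. The integers $N$ and $R$ are chosen in Appendix A.4.

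> **Algorithm 1 (Training).** For each forecast step and each $s\in\{0,1/N,\dots,1-1/N\}$:
> 1. From each training pair, form $Z=(e^\tau x_1-x_0)/\lambda$ and $J=sZ+\sqrt{s(1-s)}\,\xi$, with a fresh standard Gaussian $\xi$.
> 2. For each $j$, regress $Z_j-J_j$ on $\mathcal F_{j,R}$, evaluated at $(x_0,\lambda J)$.
> 3. Truncate the fit at a constant level depending on $k$. Divide by $1-s$ to obtain $\hat v_{s,j}$.

> **Algorithm 2 (Sampling).** Given the current state $x_0$:
> 1. Start from $\hat J_0=0$ and iterate $\hat J_{s+1/N}=\hat J_s+\hat v_s(\hat J_s,x_0)/N+\xi_s/\sqrt N$, with fresh standard Gaussians $\xi_s$.
> 2. Return $e^{-\tau}(x_0+\lambda\hat J_1)$ and use it as the input of the next step.

## 4 Conclusion and Future Work

For local diffusions, drift regression is efficient below a lag that does not depend on the size of the system. Under Assumption 3.3, it can require exponential resources at a larger constant lag. Intermediate snapshots can therefore have a computational value that no amount of long-lag data replaces.

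The lower bounds use systems built for the purpose, and they concern training objectives and the guarantees derived from them. They do not say that sampling is hard, since the systems can be simulated. They also leave open training without a likelihood, for example with adversarial losses or energy scores.

We have not shown that a single critical lag separates the two regimes. Partial observations, nonlocal interactions and degenerate forcing lie outside our class, and so does the Navier–Stokes example of Chen et al. (2024). Extending the short-lag theorem to those settings is the natural next problem.

## A Details on Short Lags

In this appendix, $C$ denotes constants depending only on $k$, and $a\lesssim b$ means $a\le\Lambda^Cb$. The hypothesis on $\tau$ lets us take $\lambda$ below any fixed negative power of $\Lambda$. Put $\Delta=k^3+1$ and $r=\Delta+1$.

### A.1 The Posterior as a Perturbed Product Measure

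Fix one forecast step and shift time so that it starts at $0$. Set $\theta=(e^{2t}-1)/\lambda^2$ and $Z_\theta=(e^tX_t-x_0)/\lambda$. Then

$$dZ_\theta=\lambda H(\theta,x_0+\lambda Z_\theta)\,d\theta+dB_\theta,\qquad H(\theta,x)=\tfrac12e^{-t}F(t,e^{-t}x),$$

for $\theta\in[0,1]$ and a Brownian motion $B$. Each $H_i$ is bounded by $\Lambda$, is $\Lambda$-Lipschitz, and vanishes for $|x_i|\ge3\Lambda$.

Let $J$ be a Brownian bridge from $0$ to $Z_1$. Given $x_0$, let $h$ be the density of $Z_1$ relative to the standard Gaussian law, and put $h_s(y)=\mathbb E\,h(y+\sqrt{1-s}\,\xi)$. We use the standard description of the Föllmer process (Lehec, 2013). The process $J$ solves $dJ_s=v_s(J_s)\,ds+dW_s$ with

$$v_s(y)=\nabla\log h_s(y)=\frac{\mathbb E[Z_1-y\mid J_s=y,x_0]}{1-s},$$

and $v_s(J_s)$ is a martingale for $s<1$.

Fix $s<1$. If $H$ were zero, then given $J_s=y$ we would have $Z_\theta=\theta y+\Gamma_\theta$. Here the coordinates of $\Gamma$ are independent centered Gaussian processes with covariance $\min(\theta,\theta')-s\theta\theta'$. They solve

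$$d\Gamma_\theta=-\frac{s\,\Gamma_\theta}{1-s\theta}\,d\theta+dB'_\theta. \tag{5}$$

For $u=(x,z)\in\mathbb R^{2d}$, define

$$A_i(u,\Gamma)=\int_0^1H_i\,z_i\,d\theta,\qquad \Phi_i(u)=A_i(u,\Gamma)+\lambda\int_0^1H_i\,d\Gamma_i-\frac{\lambda^2}2\int_0^1H_i^2\,d\theta,$$

where $H_i$ is evaluated at $(\theta,x+\theta z+\lambda\Gamma_\theta)$.

Take $u=(x_0,\lambda y)$. By Girsanov's theorem and Bayes' rule, the true posterior is the law of $\Gamma$ reweighted by $\prod_ie^{\Phi_i(u)}$, with normalizing constant $h_s(y)$. Deterministic factors cancel, so posterior expectations are

$$\langle f_0\rangle=\frac{\mathbb E\,f_0\prod_i(1+f_i(u))}{\mathbb E\prod_i(1+f_i(u))},\qquad f_i(u)=e^{\Phi_i(u)-A_i(u,0)}-1. \tag{6}$$

Say that a random variable has *scale $a$* if its $L^p$ norm is at most $a\sqrt p$ for all $p\ge2$.

**Lemma A.1.** Let $\rho=|u-u'|_\infty\le1$. Uniformly in $u$ and $s$, the variable $\Phi_i(u)-\Phi_i(u')$ has scale $\lesssim\rho$, and

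$$\|f_i(u)\|_r\lesssim\lambda,\qquad\|f_i(u)-f_i(u')\|_r\lesssim\sqrt{\lambda\rho}.$$

*Proof.* The process $\Gamma$ has the law of $B_\theta-(1-\sqrt{1-s})\,\theta B_1$. Hence $\Gamma_*=\max_{j\in\mathcal N_i}\sup_\theta|\Gamma_{j,\theta}|$ has scale $C$.

If an adapted integrand is bounded by $a$, its integral against $d\Gamma_i$ has scale $Ca$. For the martingale part of (5), this is the usual Gaussian tail bound. For the drift part, it follows from Minkowski's inequality, from $\operatorname{Var}\Gamma_{i,\theta}\le1-s\theta$, and from $\int_0^1s(1-s\theta)^{-1/2}d\theta\le2$.

Next, for every $\ell>0$,

$$|z_i|\cdot\big|\{\theta:|x_i+\theta z_i|\le\ell\}\big|\le2\ell.$$

Since $H_i$ vanishes when its $i$th argument exceeds $3\Lambda$ in modulus, this gives

$$\begin{aligned}|A_i(u,\Gamma)-A_i(u,0)|&\le\Lambda\lambda\Gamma_*\,(6\Lambda+2\lambda\Gamma_*),\\ |A_i(u,\Gamma)-A_i(u',\Gamma)|&\le\Lambda\rho+2\Lambda\rho\,(6\Lambda+4+2\lambda\Gamma_*).\end{aligned}$$

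Both bounds hold however large $z$ is. Replacing $u$ by $u'$ changes $H_i$ by at most $2\Lambda\rho$, so the first claim follows.

Put $\Psi(u)=\Phi_i(u)-A_i(u,0)$. Then $|\Psi(u)|$ is at most $2\Lambda\lambda^2\Gamma_*^2$ plus a variable of scale $\lesssim\lambda$. For small $\lambda$ we obtain

$$\|e^{|\Psi(u)|}\|_{2r}\le2,\qquad\|\Psi(u)\|_{2r}\lesssim\lambda,\qquad\|\Psi(u)-\Psi(u')\|_{2r}\lesssim\min(\lambda,\rho).$$

The remaining claims follow from $|e^a-e^b|\le|a-b|(e^a+e^b)$ and Cauchy–Schwarz. ∎

### A.2 A Zero-Free Region

**Lemma A.2.** Let $f_0,\dots,f_d$ be complex functions of independent random variables. Join two indices when the functions share a variable, and suppose this graph has degree at most $\Delta$. Put $\delta_0=(3e\Delta2^{\Delta+1})^{-1}$. If $\|f_i\|_r\le\delta_0$ for all $i\ge1$, then $\mathbb E\prod_{i\ge1}(1+f_i)\ne0$, and the ratio in (6) satisfies

$$|\langle f_0\rangle|\le\|f_0\|_r/\delta_0.$$

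*Proof.* By homogeneity, assume $\|f_0\|_r=\delta_0$. Color the graph properly with $r$ colors. Hölder's inequality across colors and independence within each color give $|\mathbb E\prod_{i\in T}f_i|\le\delta_0^{|T|}$ for every set $T$.

Write $Z_A=\mathbb E\prod_{i\in A}(1+f_i)$. We prove by induction on $|A|$ that $Z_A\neq0$ and $|Z_A/Z_{A\setminus i}-1|\le1/2$ for all $i\in A$. Expand the product and sort the terms by the connected component containing $i$:

$$Z_A-Z_{A\setminus i}=\sum_{\substack{i\in T\subset A\\T\text{ connected}}}\Big(\mathbb E\prod_{j\in T}f_j\Big)Z_{A\setminus\bar T}.$$

Here $\bar T$ is $T$ together with its neighbors. The induction hypothesis gives $|Z_{A\setminus\bar T}/Z_{A\setminus i}|\le2^{(\Delta+1)|T|}$. At most $(e\Delta)^m$ connected sets of size $m$ contain $i$. The ratio therefore differs from $1$ by at most $\sum_{m\ge1}3^{-m}=1/2$.

Taking $A=\{0,\dots,d\}$ and $i=0$ proves the lemma. ∎

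For small $\lambda$, Lemma A.1 shows that this applies to (6) whenever $f_0$ involves at most $k^2$ coordinates of $\Gamma$. We record two consequences.

First, take $f_0=\Gamma_{j,1}$ and $f_0=\Gamma_{j,1}^2$. The regression function

$$\mu_j(u)=\langle\Gamma_{j,1}\rangle=(1-s)\,v_{s,j}(y)$$

and the conditional variance of the regression target are then bounded by $C$.

Second, let $u'$ differ from $u$ by $\rho$ in the coordinate $z_j$ alone. This multiplies $h_s$ by $1+\langle f_0\rangle$, where

$$f_0=\exp\sum_{i:\,j\in\mathcal N_i}\big(\Phi_i(u')-\Phi_i(u)\big)-1.$$

By Lemma A.1, $\|f_0\|_r\lesssim\rho$ as $\rho\to0$. Since $z=\lambda y$, we conclude that

$$|v_{s,j}(y)|\lesssim\lambda\qquad\text{for all }s<1,\ y,\ x_0. \tag{7}$$

### A.3 The Dictionary

Fix $j$, and use the graph of Lemma A.2 with $f_0=\Gamma_{j,1}$. Let $u^{(l)}=2^{-l}\lfloor2^lu\rfloor$, coordinatewise.

For $R\ge1$, a *pattern* is a set $T\subset\{1,\dots,d\}$ with levels $l_i\ge0$, such that $T\cup\{0\}$ is connected and $\sum_{i\in T}(l_i+1)\le R$. Its *cells* are the sets on which $(u^{(l_i)}_{\mathcal N_i})_{i\in T}$ is constant. There are at most $C^R$ patterns.

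Let $E$ be the set of $u=(x,z)$ such that, for every pattern,

$$\sum_{a\in\bigcup_{i\in T}\mathcal N_i}(|x_a|+|z_a|)\le C_1\Lambda R,$$

where $C_1$ is a large constant depending on $k$. The dictionary $\mathcal F_{j,R}$ consists of the indicators of the intersections of $E$ with cells.

For a given pattern, a cell meeting $E$ is specified by at most $2kR$ integer parts and at most $2kR$ further binary digits. The integer parts have $\ell^1$ norm at most $C\Lambda R$. The dictionary thus has at most $\Lambda^{CR}$ elements, and it can be listed and evaluated in time $\Lambda^{CR}$. It does not depend on $F$.

**Proposition A.3.** Under the law of $(x_0,\lambda J_s)$, the $L^2$ distance from $\mu_j$ to the span of $\mathcal F_{j,R}$ is at most $C(3/4)^R$.

*Proof.* Put $f_{i,0}=f_i(u^{(0)})$ and $f_{i,l}=f_i(u^{(l)})-f_i(u^{(l-1)})$ for $l\ge1$. By Lemma A.1, $\|f_{i,l}\|_r\lesssim\sqrt\lambda\,2^{-l/2}$, and $\sum_lf_{i,l}=f_i(u)$ in $L^r$. Since $4/3<\sqrt2$, the series

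$$f_i^\zeta=\sum_{l\ge0}\zeta^{l+1}f_{i,l}$$

has $L^r$ norm at most $\delta_0$ on the disc $|\zeta|\le4/3$ when $\lambda$ is small.

Let $\mu(\zeta)$ be the ratio (6) with $f_0=\Gamma_{j,1}$ and with $f_i^\zeta$ in place of $f_i$. By Lemma A.2, it is analytic and bounded by $C$ on this disc. Moreover, $\mu(1)=\mu_j(u)$. By Cauchy's estimates, its Taylor polynomial of degree $R$, evaluated at $1$, is within $C(3/4)^R$ of $\mu_j(u)$ for every $u$.

To identify this polynomial, replace $\zeta^{l+1}$ in $f_i^\zeta$ by a separate variable $\zeta_{i,l}$. Only $l<R$ matters. The coefficient of a monomial can be computed with all other variables set to zero. It therefore depends on $u$ only through the values $u^{(l)}_{\mathcal N_i}$ for the pairs $(i,l)$ in that monomial.

If the indices $i$ in the monomial, together with $0$, form a disconnected set, then the components not containing $0$ cancel between numerator and denominator. The coefficient is then zero. Hence the Taylor polynomial is a sum of functions, each constant on the cells of one pattern. Its product with $\mathbf 1_E$ lies in the span of the dictionary.

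It remains to bound $\mathbb P(E^c)$. At any time, $X_t$ is the sum of $e^{-t}X_0$, an independent Gaussian vector with independent coordinates of variance at most one, and a vector with entries bounded by $\Lambda$. Likewise, $J_s$ is such a Gaussian vector, independent of $x_0$, plus a vector with entries bounded by $\Lambda$. With (2), this gives

$$\mathbb E\exp\sum_{a\in A}(|x_{0,a}|+\lambda|J_{s,a}|)\le e^{C\Lambda|A|}.$$

Markov's inequality and a union bound over patterns give $\mathbb P(E^c)\le2^{-R}$ for large $C_1$. Since $|\mu_j|\le C$ and $2^{-1/2}<3/4$, the proposition follows. ∎

### A.4 Proof of Theorem 3.2

We use Theorem 11.3 of Györfi et al. (2002). Suppose that a regression function is bounded by $L$ and that the conditional variance is at most $L^2$. Fit a linear space of dimension $P$ by least squares on $M$ independent samples, and truncate the fit at level $L$. Then the expected squared $L^2$ error is at most a universal constant times $L^2P(1+\log M)/M$, plus eight times the squared approximation error.

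On the grid we have $1-s\ge1/N$. Proposition A.3 therefore gives

$$\mathbb E|\hat v_s(J_s)-v_s(J_s)|^2\le CdN^2\Big(\frac{\Lambda^{CR}(1+\log M)}M+(3/4)^{2R}\Big). \tag{8}$$

Both $v$ and $\hat v$ are bounded. Write $\underline s=\lfloor Ns\rfloor/N$. By Girsanov's theorem and data processing, the averaged KL error of one forecast step is at most

$$\frac12\int_0^1\mathbb E|v_s(J_s)-\hat v_{\underline s}(J_{\underline s})|^2ds\le\frac1{2N}\sup_{s<1}\mathbb E|v_s(J_s)|^2+\frac12\max_{\underline s}\mathbb E|(\hat v_{\underline s}-v_{\underline s})(J_{\underline s})|^2.$$

The inequality uses the orthogonality of martingale increments. By (7), the first term is $\lesssim d/N$.

By the chain rule, the KL error of the iterated forecast is the sum of $K$ such errors. Each is averaged under the true law of the current state, which is also its training law. Choose, in this order and with sufficiently large constants,

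$$N=\lceil\Lambda^CdK/\varepsilon\rceil,\qquad R=\lceil C\log(\Lambda dK/\varepsilon)\rceil,\qquad M=\lceil(\Lambda dK/\varepsilon)^{C\log\Lambda}\rceil.$$

By (8), the sum is at most $\varepsilon$. Training solves $dKN$ least-squares problems with $M$ rows and at most $\Lambda^{CR}$ columns, and sampling evaluates each fit once. This gives the stated cost. ∎

## B Details on Long Lags

### B.1 Likelihood Bounds for Noisy Pseudorandom Strings

Fix $\kappa\in(0,1/12]$, and decrease $\delta$ in Assumption 3.3 so that $\delta\le\kappa/8$. Fewer than $\delta n/2$ inputs affect more than $4k_0/\delta$ outputs. Freeze these inputs to $+1$, and continue to call the resulting map $\mathsf G$. Each input now affects boundedly many outputs.

Freezing amounts to conditioning on an event of probability at least $2^{-\delta n/2}$. So every circuit $\mathsf C$ with at most $2^{\delta n}$ gates satisfies

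$$\mathbb P\big(\mathsf C(\mathsf G(\omega))=1\big)\le2^{\delta n/2}\Big(\mathbb P\big(\mathsf C(w)=1\big)+2^{-\delta n}\Big), \tag{9}$$

where $\omega$ and $w$ are uniform. We pad strings of length $2n$ with zeros to view them in $\mathbb R^d$. Choose $a$ with $e^{-a^2/2}=\kappa/16$. Let $q$ be the product density of $aw+\xi$, where $\xi$ is standard Gaussian.

**Lemma B.1.** There is $\eta\in(0,1/10)$ such that the following holds for large $n$. Suppose that $\omega$ is uniform and that the random variables $(x_0,\omega,U)$ satisfy

$$I(x_0;\omega)\le\eta n,\qquad\mathbb E|U-\mathsf G(\omega)|^2\le\eta n, \tag{10}$$

where $I$ is mutual information. Let $Y=aU+\xi$ with $\xi$ independent, and let $p(\cdot|x_0)$ be the conditional density of $Y$. Then, for every likelihood bound $\mathsf L$ of size at most $2^{\delta n}$,

$$\mathbb E\log\frac{p(Y|x_0)}{q(Y)}\ge(\log2-\kappa)n,\qquad\mathbb E\log\frac{\mathsf L(x_0,Y)}{q(Y)}\le\kappa n.$$

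In particular, the gap of $\mathsf L$ is at least $n/2$.

*Proof.* Let $\mathbb P$ be the law of $(x_0,\omega,Y)$ and the randomness of $\mathsf L$. Let $\mathbb Q$ be the law under which $x_0$ and $\omega$ are independent and $Y=a\mathsf G(\omega)+\xi$. By the chain rule and convexity,

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\eta'n,\qquad\eta'=(1+a^2/2)\eta.$$

We repeatedly use the entropy inequality

$$\mathbb E_{\mathbb P}f\le\eta'n+\log\mathbb E_{\mathbb Q}e^f. \tag{11}$$

Let $\varphi_w$ be the density of $\mathsf N(aw,\mathrm{Id})$, and put $\varphi_*=\varphi_{\mathsf G(\omega)}(Y)$. Then

$$q(Y)=2^{-2n}\varphi_*e^{\iota},\qquad\iota=\sum_{j\le2n}\log\big(1+e^{-2a\mathsf G_j(\omega)Y_j}\big)\ge0.$$

*The first inequality.* Since $\sqrt{1+x}\le1+\sqrt x$, we have $\mathbb E_{\mathbb Q}e^{\iota/2}\le(1+e^{-a^2/2})^{2n}\le e^{\kappa n/8}$. By (11), $\mathbb E_{\mathbb P}\,\iota\le\kappa n$ for small $\eta$.

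The density $\bar p$ of $Y$ under $\mathbb Q$ satisfies $\bar p(Y)\ge2^{-n}\varphi_*$. Also $\mathbb E_{\mathbb P}\log(p/\bar p)\ge0$. Hence $\mathbb E_{\mathbb P}\log(p/q)\ge n\log2-\kappa n$.

*The second inequality.* Consider the event

$$\mathcal A=\{\mathsf L\ge e^{\kappa n/2}\,2^{-2n}\varphi_*\}.$$

First replace $\mathsf G(\omega)$ by a uniform string $w$ in the experiment $\mathbb Q$. Apply Markov's inequality to $\sqrt{\mathsf L/\varphi_w}$, and then Cauchy–Schwarz with $\int\mathbb E\,\mathsf L\le1$. The probability of $\mathcal A$ is at most

$$e^{-\kappa n/4}\,2^{-n}\Big\|\sum_w\sqrt{\varphi_w}\Big\|_{L^2}=e^{-\kappa n/4}\big(1+e^{-a^2/2}\big)^n\le2^{-\delta n}.$$

Now fix $x_0$, $\xi$ and the randomness of $\mathsf L$. Each coordinate of $Y=aw+\xi$ takes at most two values, and $\varphi_w(Y)$ does not depend on $w$. So $\mathcal A$ is decided by a circuit in $w$ with at most $2^{\delta n}$ gates. Averaging (9) gives $\mathbb Q(\mathcal A)\le2^{1-\delta n/2}$. By (11),

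$$\mathbb P(\mathcal A)\le\frac{\eta'n+\log2}{(\delta n/2-1)\log2}\le\frac\kappa8$$

for small $\eta$ and large $n$.

We have $\log(\mathsf L/q)\le2n\log2+\log(\mathsf L/\varphi_*)$, and the right side is at most $\kappa n/2$ outside $\mathcal A$. Since $\mathbb E_{\mathbb Q}[\mathsf L/\varphi_*]\le1$, inequality (11) also gives $\mathbb E_{\mathbb P}[\mathbf 1_{\mathcal A}\log(\mathsf L/\varphi_*)]\le\eta'n+\log2$. Altogether,

$$\mathbb E_{\mathbb P}\log(\mathsf L/q)\le\frac{\kappa n}2+\frac\kappa8\,2n\log2+\eta'n+\log2\le\kappa n.$$

The gap is the difference of the two expectations, so it is at least $(\log2-2\kappa)n\ge n/2$. ∎

Both constructions below use two smooth functions. The function $\psi:\mathbb R\to[-1,1]$ equals the sign outside a small interval $[-h,h]$. The cutoff $\chi:\mathbb R\to[0,1]$ equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and has $|\chi'|\le2$. To evaluate a Boolean function on real coordinates, we apply $\psi$ to each coordinate and use the multilinear extension.

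### B.2 Proof of Theorem 3.4

**The system.** Take $\kappa=1/12$ and $d=3n$. Write $x=(y,z)\in\mathbb R^{2n}\times\mathbb R^n$, and let $G_j(z)$ be the real version of $\mathsf G_j$. For a large constant $B$, let $\pi$ be the image of the standard Gaussian law of $(\nu,z)$ under the map

$$(\nu,z)\mapsto(y,z),\qquad y_j=\nu_j+B\,G_j(z)\,\chi\big(\nu_j/(4B)\big). \tag{12}$$

The derivative of $y_j$ in $\nu_j$ lies in $[1/2,3/2]$, and $y_j=\nu_j$ when $|\nu_j|\ge8B$. Hence

$$\pi(dx)\propto e^{-|x|^2/2-V(x)}dx,\qquad V(x)=\sum_jV_0\big(y_j,G_j(z)\big),$$

where $V_0$ is smooth, does not depend on $n$, and vanishes for $|y_j|\ge8B$.

Take $F=-\nabla V$. The force on $z_i$ vanishes for $|z_i|\ge h$, because $\psi'$ does. The system is therefore reversible for $\pi$ and $(k,\Lambda)$-local, with constants independent of $n$.

The Jacobian of (12) has bounded entries, with boundedly many nonzero entries in each row and column. So the map is Lipschitz uniformly in $n$, and $\pi$ inherits a dimension-free log-Sobolev inequality from the Gaussian law. The resulting entropy decay (Bakry et al., 2014, Chapter 5) gives

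$$I(X_0;X_\tau)\le e^{-c_0(\tau-1)}I(X_0;X_1)\qquad(\tau\ge1),$$

with $c_0>0$ independent of $n$.

To bound the right side, consider $X_t-(1-t)e^{-t}X_0$. It starts at $0$, ends at $X_1$, and solves the Ornstein–Uhlenbeck equation with the additional drift $F+e^{-t}X_0$. Girsanov's theorem gives

$$I(X_0;X_1)\le\tfrac14\int_0^1\mathbb E|F(X_t)+e^{-t}X_0|^2dt=O(d).$$

Let $x_1=X_\tau=(y,z)$, $\omega=\operatorname{sign}z$ and $U=x_1/B$. Then $\omega$ is uniform. Equation (12) gives $y_j=\nu_j+B\mathsf G_j(\omega)$, except with probability at most $k_0h+\mathbb P(|\nu_j|>4B)$. Choose $B$ large and $h$ small, and then choose $\tau_+$ large. Both conditions in (10) now hold for every $\tau\ge\tau_+$.

**From a drift to a likelihood bound.** We use the variational bound of Sohl-Dickstein et al. (2015). Put $\gamma_+=a^2/B^2$, so that $Y_{\gamma_+}/\sqrt{\gamma_+}$ is the variable $Y$ of Lemma B.1. This rescaling affects neither gaps nor sizes.

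Let $M_0=\lceil24a^2\rceil$ and $\gamma_-=\gamma_+/M_0$. For $1\le i<M_0$, choose $r_i\in[i\gamma_-,(i+1)\gamma_-)$ at which $\mathcal E$ is at most its mean over that interval. Put $r_0=0$ and $r_{M_0}=\gamma_+$. The steps $\ell_i=r_{i+1}-r_i$ are at most $2\gamma_-$.

Consider the chain that starts at $0$ and moves from $y$ to $\mathsf N(y+\ell_i\hat m_{r_i}(y,x_0),\ell_i\mathrm{Id})$, with $\hat m_0$ replaced by $0$. Given an endpoint, draw the intermediate points from a Brownian bridge. Let $\mathsf L$ be the joint density of the chain divided by the bridge density. Then $\int\mathbb E\,\mathsf L=1$.

The true process $Y_\gamma$ also has Brownian bridges. So the gap of $\mathsf L$ is the KL divergence between the two laws of the sampled path. In its own filtration, given $x_0$, the process $Y_\gamma$ has drift $m_\gamma$, which is a martingale bounded in $L^2$ by $\|x_1\|_2$. The Girsanov bound and orthogonality of increments give

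$$\operatorname{gap}(\mathsf L)\le\frac12\sum_{i\ge1}\ell_i\,\mathcal E(r_i)+2\gamma_-\mathbb E|x_1|^2\le\int_{\gamma_-}^{\gamma_+}\mathcal E\,d\gamma+\frac n4. \tag{13}$$

The last step uses $\gamma_+\mathbb E|x_1|^2=a^2\,\mathbb E|U|^2\le3a^2n$.

**The size of the bound.** Suppose the drift has size $S$. Fix $x_0$ and the bridge noise, and restrict each coordinate of the endpoint to two values, selected by one bit. Every input digit in the calls to the drift then depends on a single selector bit.

By (3), $\log\mathsf L$ is a real polynomial of degree at most two in the selector bits and the output bits of these calls. Comparing it with a threshold is thus a linear threshold function of $\mathrm{poly}(S+d)$ bits. Every linear threshold function of $m$ bits has integer weights with $O(m\log m)$ digits (Muroga, 1971). So $\mathsf L$ has size $\mathrm{poly}(S+d)$.

For small $c$ and $S\le2^{cd}$, this size is at most $2^{\delta n}$. Lemma B.1 and (13) give $\int_{\gamma_-}^{\gamma_+}\mathcal E\,d\gamma\ge n/4=d/12$. The two consequences follow from (4), because $w_s$ is bounded below and $\dot\gamma_s$ is bounded above while $\gamma_s\in[\gamma_-,\gamma_+]$. ∎

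### B.3 Proof of Theorem 3.6

Apply Appendix B.1 with $\kappa/12$ in place of $\kappa$. In each period, the system will read a fresh seed, compute $\mathsf G$, and let the seed and all intermediate values fade.

**The computation.** We use $n$ seed coordinates and two layers of registers. The computation has $R$ rounds, which write to the two layers alternately. The first round reads the seeds, and each later round reads registers written in the preceding round.

In case (a), take $R=1$ and write the $2n$ outputs directly.

In case (b), use a grid of side $\ell=\lceil n^{1/D}\rceil$, with at most one seed and two outputs at each node. The wires of $\mathsf G$ form a bipartite multigraph of bounded degree between nodes. They split into boundedly many partial permutations.

Every permutation of the grid can be routed in $O(\ell)$ rounds of disjoint adjacent swaps (Alon et al., 1994). Route these permutations in parallel, with separate registers for each, and write the outputs in the last round. Then $R=O(\ell)$. In both cases $d=O(n)$, and each output depends on at most $k_0$ seeds.

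**The forces.** Choose $T'\ge T\ge2$ and $h\le1/4$, and put $B=a(e^{2T'}-1)^{1/2}$. Round $i$ occupies the interval $[iT,iT+h]$, and the period is $RT+h+T'$. While register $j$ is being written, it feels the force

$$F_j(t,x)=\frac Bh\,\chi\big(x_j/(3B)\big)\,Q_j(x),$$

where $Q_j$ is the real version of the Boolean function to be written. All other forces vanish. The system is local, with $k$ bounded and $\Lambda=O(B/h^2)$.

The period-to-period chain has a positive transition density and a quadratic Lyapunov function, so it has a unique steady state. In that state, write $X=O+\Xi$. Here $O$ is the stationary Ornstein–Uhlenbeck process driven by the same noise, and

$$\Xi_t=\int_{-\infty}^te^{-(t-t')}F(t',X_{t'})\,dt'.$$

Each write contributes at most $B$ in modulus to a coordinate of $\Xi$. Successive writes to a register start at least $2T$ apart. When a write starts, the earlier ones therefore contribute at most $2Be^{-2T}$. In particular, $|\Xi_j|\le2B$ at all times.

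Suppose that the sources of a write are read correctly and that $|O_j|\le B$ while it lasts. The cutoff is then inactive, and at the end of the write

$$\big|\Xi_j/B-\text{intended bit}\big|\le h+2e^{-2T}\le\tfrac12. \tag{14}$$

Throughout the next round, $\Xi_j$ has the correct sign and modulus at least $Be^{-T}/2$. Since $Be^{-T}/4\ge h$, the register is read correctly if $|O_j|\le Be^{-T}/4$.

**Verification of (10).** Work in the last period of the lag, and let $\omega$ be the signs of the seeds at time $T$. The seeds are unforced, so $\omega$ is uniform and

$$I(x_0;\omega)\le-\tfrac n2\log(1-e^{-2T}).$$

A seed is read correctly unless it visits $[-h,h]$ during the first round. This has probability $p_h$, where $p_h\to0$ as $h\to0$.

Let $p_{\rm bad}$ be the largest probability that an output fails (14). In case (a), take $T'=T$. Then

$$p_{\rm bad}\le k_0p_h+\mathbb P\Big(\sup_{[0,1]}|O_j|>B\Big).$$

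In case (b), take $T'$ such that $B=C_2e^T\sqrt{\log d}$, with $C_2$ a large constant. Gaussian tail bounds and a union bound show that $|O_j|\le Be^{-T}/4$ for all $j$ throughout the period, with probability at least $1-1/d$ for large $d$. A misread seed corrupts only its own wires, since the bound on earlier writes holds whatever was written. Hence $p_{\rm bad}\le k_0p_h+1/d$. These choices give $\Lambda=O(\sqrt{\log d})$ and a period $O(d^{1/D})$.

Put $U=X_{RT+h}/B$. At that time, every register other than an output has $|\Xi_j|\le2Be^{-T}$. Together with (14), this gives

$$\mathbb E|U-\mathsf G(\omega)|^2\le Cd\,\big(B^{-2}+h^2+e^{-2T}+p_{\rm bad}\big)$$

with an absolute constant $C$. Since $d=O(n)$, a large constant $T$ and a small constant $h$ ensure (10) for large $n$.

**Conclusion.** No force acts during the final time $T'$. Hence

$$\frac{x_1}{\sqrt{1-e^{-2T'}}}=aU+\xi,$$

where $\xi$ is standard Gaussian and independent of $(x_0,\omega,U)$. Lemma B.1 therefore applies to the exact forecast density, up to this rescaling.

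It gives a product density $q$ with $\mathcal K\ge n/2$. It also shows that every likelihood bound of size at most $2^{\delta n}$ has gap at least $\mathcal K-\kappa n/12\ge(1-\kappa)\mathcal K$. Since $d=O(n)$, the theorem follows. ∎
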